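\documentclass[onecolumn,amsmath,amssymb,nobibnotes,prl]{revtex4}

\begin{document}

\title{A Strip of Almost Global Synchronization in All-to-All Networks\\
of Pulse-Coupled Oscillators with Weak Delayed Excitatory Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For all-to-all networks of $N$ identical pulse-coupled oscillators with concave rise function $f$, delay $\tau$ and total excitatory coupling $\varepsilon$, Wu and Chen found that complete synchronization cannot be reached if $f(\tau)+\varepsilon<1$. We prove that at weak coupling the opposite extreme holds immediately beyond this boundary. For every $N\geq3$ and every $\varepsilon$ that is small enough in terms of $f$ and $N$, almost all initial phases synchronize in finite time throughout a strip $0<f(\tau)+\varepsilon-1\leq c\,\varepsilon/(N-1)$, where $c>0$ depends only on $f$. For all large $N$, two-cluster examples show that this width is optimal up to a factor depending only on $f$. The factor is less than four for leaky integrate-and-fire oscillators. Further examples show that neither $N\geq3$ nor the weakness of the coupling can be dropped.
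\end{abstract}

\maketitle

Populations of fireflies, pacemaker cells and neurons communicate by brief pulses, and a basic question about them is whether they come to fire in unison. Mirollo and Strogatz \cite{MS} proved that identical oscillators with instantaneous all-to-all excitation do so from almost all initial phases. A transmission delay changes the picture. It produces out-of-phase locking and coexisting cluster states \cite{Ernst}, unstable attractors \cite{Timme}, and continuous families of periodic orbits \cite{Li}. For small delay and coupling, Wu and Chen excluded complete synchronization \cite{WC07} and also a weak asymptotic form of it \cite{WC09}. In \cite{WC08} they divided the parameter square along the curve $f(\tau)+\varepsilon=1$. They reported that below the curve only equal initial phases give complete synchronization, whereas in simulations above it synchronization is prevalent.

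The known synchronization theorems with delay rely on other mechanisms. They use responses that are partly inhibitory \cite{NF}, random emission of pulses \cite{Kling}, or an interaction that becomes instantaneous near the threshold \cite{Akhmet}. We know of no counterpart of the Mirollo--Strogatz theorem for the delayed excitatory model itself. There are two obstacles. At weak coupling a delay acts as a phase shift \cite{Izh}, but this approximation does not distinguish nearby parameters on the two sides of the curve. Moreover, the dynamics is not invertible, so an unstable state can attract a set of positive measure \cite{Timme}. It is therefore not enough to show that the other states are unstable.

In this Letter we prove such a counterpart for every network of at least three oscillators, in a strip along the weak-coupling end of the curve, where the delay is close to one period. The fraction of initial phases that synchronize thus jumps from zero to one across the curve. As in \cite{MS}, the proof combines absorption with expansion. The additional work is to control clusters whose members do not fire simultaneously. We then construct open sets of initial phases that never synchronize, and these limit the width of the strip.

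We use the all-to-all model of \cite{WC08}. Each of $N$ oscillators has a phase $\phi_i\in[0,1]$ that grows at unit speed. On reaching $1$ the oscillator fires, is reset to $0$, and sends a spike that reaches every other oscillator after a time $\tau$. When $k$ spikes arrive together, they cause the jump
\begin{equation}
\phi\mapsto f^{-1}\big(\min[1,f(\phi)+k\delta]\big),\qquad \delta=\frac{\varepsilon}{N-1}.
\end{equation}
Spikes that arrive at the instant of a firing act before the reset. We assume $0<\tau,\varepsilon<1$ and $f\in C^2[0,1]$, with $f(0)=0$, $f(1)=1$, and $f'>0$, $f''<0$ on $[0,1]$. At $t=0$ the phases lie in $(0,1]$ and no spike is in transit. A solution is {\it completely synchronized} if all phases agree from some finite time on. The Lebesgue measure of the set of initial phases of such solutions is denoted by $P_N(\tau,\varepsilon)$.

Put
\begin{equation}
s=\frac{f(\tau)+\varepsilon-1}{\delta},\qquad
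\zeta(u)=1-\frac{f'(1)}{f'(1-u)}\quad(0\leq u\leq1).
\end{equation}
The number $s$ is the distance from the curve, measured in spikes, and the result of \cite{WC08} is that $P_N=0$ for $s<0$. The function $\zeta$ increases strictly from $\zeta(0)=0$ to $\zeta(1)<1$. By a {\it round} we mean $N$ firings, one of each oscillator, that are all the firings in some time interval.

{\it Theorem 1:} Let $N\geq3$ and $0<s_1<\zeta(1/2)$. There is an $\varepsilon_0=\varepsilon_0(f,N,s_1)>0$ such that, for $\varepsilon<\varepsilon_0$ and $0\leq s\leq s_1$, the following holds for all initial phases outside countably many Lipschitz images of $\mathbb{R}^{N-1}$. If $s>0$, the solution is completely synchronized, with final interspike interval $\tau$. If $s=0$, its firings eventually fall into rounds whose duration tends to zero. In particular,
\[
P_N(\tau,\varepsilon)=1\qquad\text{for }\ \varepsilon<\varepsilon_0,\quad 0<s\leq s_1 .
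\]

We begin with some notation and elementary estimates. In the proof $\delta$ is small. The positive constants $C,c$, and the bounds in $O(\cdot)$ and $o(\cdot)$ as $\delta\to0$, depend only on $f$, $N$ and $s_1$. Set
\[
Z=1/f',\qquad a=\delta Z(1),\qquad b=\delta Z(1/2),\qquad
\kappa=\frac{\zeta(1/2)-s_1}{5},\qquad h=\frac{\kappa a}{2}.
\]
Then $\delta Z(1-u)=a[1-\zeta(u)]$, so that $a-b=\zeta(1/2)a$. Also
\begin{equation}
1-\tau=(N-1-s)a+O(\delta^2).\label{tau}
\end{equation}
Let $H(\phi)=f^{-1}(f(\phi)+\delta)$ where $f(\phi)\leq1-\delta$. Continue $H$ and $Z$ to the right with constant slope. Then $H'>1$ and $Z'>0$, and on bounded sets
\begin{equation}
H(\phi)=\phi+\delta Z(\phi)+O(\delta^2),\qquad H'(\phi)=1+\delta Z'(\phi)+o(\delta).\label{H}
\end{equation}
A spike advances the phase by at most $a$, and by at most $b$ if it leaves the phase below $1/2$.

It is convenient to let the oscillators run freely for $t<0$. Their firings at negative times are {\it silent}, meaning that they send no spikes. As long as all earlier interspike intervals are at least $1/2$, an oscillator receives at most $3N$ spikes between two firings, so its own interval is at least $1-3Na>1/2$. By induction there is a constant $C_0$ such that all interspike intervals, and also $\tau$, lie in $[1-C_0\delta,1]$.

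We write the firing times in consecutive rounds as
\[
t_i^n=n\tau+x_i^n ,
\]
and call the passage from round $n$ to round $n+1$ {\it step} $n$. Thus $|x_i^{n+1}-x_i^n|\leq C_0\delta$. The spike sent by $j$ in round $n$ arrives no later than $t_i^{n+1}$ exactly when $x_j^n\leq x_i^{n+1}$. A firing is {\it triggered} if it coincides with the arrival of a spike.

For a reset time $t=p_0$ and arrival times $t\leq p_1\leq\cdots\leq p_k$, define
\[
\theta_0=0,\qquad \theta_j=H(\theta_{j-1}+p_j-p_{j-1}),\qquad D(t;p)=p_k+1-\theta_k .
\]
If these are exactly the spikes that an oscillator receives up to and including its next firing, then that firing occurs at $\max\{D(t;p),p_k\}$. Adding a spike to the list decreases $D$. Regarded as a symmetric function of the $p_j$, the function $D$ is continuous and piecewise $C^1$, and it commutes with time translation. By (\ref{H}) and the chain rule, $\partial D/\partial p_j=-\delta Z'(p_j-t)+o(\delta)$. Now take two lists with the same number $k\leq2N$ of spikes, all within time $2$ of the reset, and pair the spikes in any way. Integration along the segment between the lists gives
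\begin{equation}
D(t';p')-D(t;p)=(t'-t)+\sum_j w_j\big[(t'-t)-(p'_j-p_j)\big],\label{diff}
\end{equation}
where
\begin{equation}
w_j=\delta\int_0^1Z'\big((1-\xi)(p_j-t)+\xi(p_j'-t')\big)\,\mathrm{d}\xi+o(\delta)\in[c\delta,C\delta].\label{w}
\end{equation}
In step $n$ we abbreviate $D(t_i^n;p)-(n+1)\tau$ to $D_i$, specifying the list $p$ each time.

Finally, let
\[
\Sigma(t)=\sum_{k=1}^N\zeta(t-t_k),
\]
where $t_k\leq t$ is the latest firing time of oscillator $k$. We call a solution {\it captured} if $\Sigma(t)\leq s+\kappa$ at some firing time $t$, silent or not. Under the hypotheses of Theorem 1 the system has the following three properties. The first and the third together give the theorem.

{\it Property 1:} Every captured solution behaves as stated in Theorem 1.

{\it Property 2:} The firings of a solution that is not captured can be arranged in consecutive rounds $n=0,1,\ldots$, with round $0$ at negative times. For each $n$ there is a partition $\mathcal P_n$ of the oscillators into at least two {\it clusters}, which fire one after another, and $\mathcal P_{n+1}$ equals $\mathcal P_n$ or is coarser. Each cluster $S$ has a fixed member $\ell$, its {\it tail}. For $i\in S\in\mathcal P_n$, the leads $y=x_\ell^n-x_i^n$ and $y^+=x_\ell^{n+1}-x_i^{n+1}$ satisfy the following.

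(i) We have $0\leq y\leq C\delta$. In step $n$, oscillator $i$ receives spikes only from rounds $n-1$ and $n$, and it can be triggered only by a spike sent by $S$ in round $n$.

(ii) We have $y^+\geq\min\{y,h\}$. If $y^+<h$, then $x_i^{n+1}>x_\ell^n$, so $i$ is not triggered.

(iii) All but at most $C$ steps are {\it settled}. This means that for every $i$
\begin{equation}
x_i^{n+1}=\max\{D_i,\,x_\ell^n\},\label{max}
\end{equation}
and that $y^+\geq(1+c\delta)y$ unless $x_i^{n+1}=x_\ell^n$. Here $D_i$ is computed from exactly one spike of each $j\neq i$. This is the spike of round $n-1$ if the cluster of $j$ comes after $S$, and the spike of round $n$ otherwise.

{\it Property 3:} The initial phases of the solutions that are not captured lie in countably many Lipschitz images of $\mathbb R^{N-1}$.

We first prove Property 1. Let $\Sigma(t)\leq s+\kappa$ at a firing time $t$. The motion at negative times is periodic, so we may assume $t\geq-1$. Since $s+\kappa<\zeta(1/2)$, the latest firings up to time $t$ lie within $1/2$ of $t$ and form a round. Take its fourth successor as round $0$, so that no silent firing is involved any longer. Put
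\[
M_n=\max_ix_i^n,\qquad u_i^n=M_n-x_i^n,\qquad \Sigma_n=\sum_i\zeta(u_i^n),\qquad
r_i^n=\#\{j\neq i:\ x_j^{n-1}>x_i^n\}.
\]
Then $\Sigma_0\leq s+\kappa+O(\delta)$.

Suppose that $\Sigma_n\leq s+2\kappa$, so that round $n$ lasts at most $1/2-c$. In step $n$, oscillator $i$ receives $r_i^n$ spikes left over from round $n-1$, each advancing it by at most $b$. It also receives $N-1-r_i^{n+1}$ spikes of round $n$, each advancing it by at most $a$. By (\ref{tau}),
\begin{equation}
x_i^{n+1}\geq x_i^n-sa+ar_i^{n+1}-br_i^n-O(\delta^2).\label{low}
\end{equation}
If $x_i^{n+1}>M_n$, then $u_i^n=O(\delta)$, and $i$ has received the spike of each $j\neq i$ at phase $1-u_j^n+O(\delta)$ without being triggered. That spike has advanced it by $a[1-\zeta(u_j^n)]+O(\delta^2)$. Hence
\begin{equation}
M_{n+1}\leq M_n+a\max\{\Sigma_n-s,0\}+O(\delta^2)\leq M_n+3\kappa a.\label{up}
\end{equation}
Define $V_i^n=x_i^n-br_i^n$ and $U_i^n=M_n-V_i^n=u_i^n+br_i^n$. For each $i$ there are two cases.

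\noindent{\bf Case 1}: $r_i^{n+1}\geq1$.

Since $a-b-sa\geq5\kappa a$, inequality (\ref{low}) gives $V_i^{n+1}\geq V_i^n+4\kappa a$. By (\ref{up}), $U_i^{n+1}\leq U_i^n-\kappa a$.

\noindent{\bf Case 2}: $r_i^{n+1}=0$.

Here $V_i^{n+1}=x_i^{n+1}\geq\max_{j\neq i}x_j^n$. Whether or not $x_i^n=M_n$, this gives $x_i^{n+1}\geq M_n-C_0\delta$, and so $U_i^{n+1}\leq2C_0\delta$.

It follows by induction that $u_i^n\leq u_i^0+C\delta$ and $\Sigma_n\leq s+\kappa+O(\delta)$, so the supposition holds for all $n$. It also follows that from some round on $U_i^n\leq2C_0\delta$ for all $i$. From then on $\Sigma_n=O(\delta)$, and (\ref{up}) gives $M_{n+1}\leq M_n+O(\delta^2)$.

The two cases show that $\mu_n=\min_iV_i^n$ is nondecreasing. As $M_n-2C_0\delta\leq\mu_n\leq M_n$, it grows by at most $2C_0\delta+k\,O(\delta^2)$ in $k$ steps. Let $\omega=\min\{\kappa a,b/2\}$. Taking for $k$ a large constant, we find an $n$ with $\mu_{n+2}<\mu_n+\omega$.

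Let oscillator $i$ attain $\mu_{n+1}$ and let $i'$ attain $\mu_{n+2}$. Case 1 is impossible for $i$ in step $n$ and for $i'$ in step $n+1$. Therefore
\[
x_j^n\leq\mu_{n+1}\quad(j\neq i),\qquad x_j^{n+1}\leq\mu_{n+2}\quad(j\neq i').
\]
Since $N\geq3$, we can choose $j\notin\{i,i'\}$. For this oscillator $br_j^{n+1}=x_j^{n+1}-V_j^{n+1}<\omega$. Hence $r_j^{n+1}=0$, which implies $x_i^n\leq x_j^{n+1}\leq\mu_{n+2}$. Thus all $x_k^n$ lie in $[\mu_n,\mu_n+\omega)$. Writing $W_n$ for the duration of round $n$, we have reached
\begin{equation}
W_n\leq b/2,\qquad r_k^n=0\ \text{ for all }k.\label{tight}
\end{equation}

If (\ref{tight}) holds, then $r_k^{n+1}=0$ for all $k$. Otherwise (\ref{low}) and $(1-s)a\geq b$ would give $x_k^{n+1}>M_n$, contrary to $r_k^{n+1}\geq1$. Consequently
\[
x_k^{n+1}=\max\Big\{D_k,\ \max_{j\neq k}x_j^n\Big\},
\]
with $D_k$ computed from the $N-1$ spikes of round $n$. Compare this list, by (\ref{diff}), with the list in which all spikes arrive at $t_k^n+\tau$. We get
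\[
|D_k-x_k^n+\rho|\leq C_1\delta W_n,\qquad \rho=H^{N-1}(\tau)-1,
\]
for a constant $C_1$. The number $\rho$ has the sign of $s$.

If $C_1\delta W_n>\rho$, all $x_k^{n+1}$ lie in $[M_n-2C_1\delta W_n,\,M_n+C_1\delta W_n]$, so $W_{n+1}\leq W_n/2$. If $C_1\delta W_n\leq\rho$, then $D_k\leq x_k^n$ for all $k$. In that event all $x_k^{n+1}$ equal $M_n$, with at most one exception, which lies in $[M_n-W_n,M_n]$. So $W_{n+1}\leq W_n$, and the maximum $M_{n+1}=M_n$ is attained at least twice. Hence $x_k^m=M_n$ for all $k$ and all $m\geq n+2$. In either event (\ref{tight}) persists and $W_n\to0$. For $s>0$ the second alternative must eventually occur. This proves Property 1.

We next prove Property 2. We first follow given clusters and then explain how to choose them. Suppose that round $n$ is divided into clusters of consecutive firings, each of duration $O(\delta)$. Suppose that the {\it gaps} between successive clusters, including the gap before the next round, are at least $5C_0\delta$. Suppose also that each cluster $S$ has a member $\ell$ such that
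\begin{equation}
x_\ell^{n-1}=\max_{j\in S}x_j^{n-1}<x_\ell^n=\max_{j\in S}x_j^n.\label{tail}
\end{equation}
A gap changes by at most $C_0\delta$ per step, and a spike arrives within $C_0\delta$ of the next firing of its sender. So in step $n$ all members of $S$ receive the same spikes from outside $S$, and none of these triggers them. They are the spikes named in (iii), except that those of silent firings are missing. This gives (i).

By (\ref{tail}), the tail receives no spike left over from round $n-1$ of its own cluster. It receives at most $|S|-1$ spikes from round $n$ of $S$. An outside spike sent at time $t_\ell^n-u$ advances it by $a[1-\zeta(u)]+O(\delta^2)$. The solution is not captured, so (\ref{tau}) gives
\begin{equation}
g_n:=x_\ell^{n+1}-x_\ell^n\geq a\big[\Sigma(t_\ell^n)-s\big]-O(\delta^2)\geq h.\label{g}
\end{equation}
In particular the tail fires after all spikes of round $n$ of $S$ have arrived. If no spike is missing, the first inequality in (\ref{g}) is therefore an equality up to $O(\delta^2)$.

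Let $i\in S\setminus\{\ell\}$. If $x_i^{n+1}\leq x_\ell^n$, then $y^+\geq g_n\geq h$. Otherwise $y^+=D_\ell-D_i$, each term being computed from the spikes actually received. Delete from the list of $i$ the spikes left over from round $n-1$ of $S$. If the firing of $i$ in round $n$ was silent and that of $\ell$ was not, delete the spike of $\ell$ as well. These deletions only increase $D_i$. The two lists are now the same, except that $i$ may have the spike of $\ell$ where $\ell$ has the earlier spike of $i$. Formula (\ref{diff}) gives $y^+\geq y$, and it gives $y^+\geq(1+c\delta)y$ if no spike is missing. This proves (ii) and shows that (\ref{tail}) passes to the next round.

After a bounded number of steps no spike is missing. Now let $r_i^n$ count the $j\in S\setminus\{i\}$ with $x_j^{n-1}>x_i^n$. The outside spikes advance $i$ and $\ell$ by the same amount up to $O(\delta^2)$, and each spike of $S$ advances $\ell$ by $a+O(\delta^2)$. Hence
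\begin{equation}
x_i^{n+1}\geq x_i^n+g_n+ar_i^{n+1}-br_i^n-O(\delta^2).\label{low2}
\end{equation}
Consider the nonnegative sum of $x_\ell^n-x_i^n+br_i^n$ over all oscillators, each with its own tail. By (\ref{low2}), it falls by at least $(a-b)/2$ in any step after which some $r_i^{n+1}$ is nonzero. So if the clusters initially last at most $L\delta$, then within $C(L+1)$ steps there is a step with no missing spike after which all $r_i$ vanish. Here $C$ does not depend on $L$, provided that $\delta$ is small in terms of $L$.

When all $r_i^n$ vanish, we have $x_i^n\geq x_\ell^{n-1}$ and so $y\leq g_{n-1}\leq C_0\delta$. Moreover $g_n=g_{n-1}+O(\delta^2)$, because $\Sigma(t_\ell^n)$ changes by $O(\delta)$ per step. If $r_i^{n+1}\geq1$, then (\ref{low2}) would give $x_i^{n+1}\geq x_\ell^n+a-O(\delta^2)$, which is absurd. So all $r_i^{n+1}$ vanish too, and (\ref{max}) holds. From then on every step is settled, for as long as the gaps remain at least $5C_0\delta$.

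To choose the clusters, fix constants $10C_0=L_0<L_1<\cdots<L_{N+1}$. Take each $L_{k+1}$ so large that clusters of duration at most $(NL_k+C_0)\delta$ settle before a gap of length $(L_{k+1}-C_0)\delta$ can shrink to $L_0\delta$. A round and the first firing of the next round determine $N$ intervals between consecutive firings. For some $k\leq N$, none of their lengths lies in $(L_k\delta,L_{k+1}\delta]$. We take as gaps the intervals longer than $L_{k+1}\delta$. There is at least one, since the lengths add up to $1+O(\delta)$.

Apply this rule first to a round that begins in $[-3,-2]$ after a longest interval. Condition (\ref{tail}) holds there because the motion is free. Keep these clusters until some gap is at most $L_0\delta$, and then apply the rule again. At that moment the old clusters are settled and last at most $C_0\delta$. None of them is split, and at least one gap disappears. If the gap between rounds disappears, we first let the old clusters that precede the first surviving gap fire once more, and we count rounds from that gap. Each new cluster takes the tail of its latest constituent, so (\ref{tail}) still holds.

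There are fewer than $N$ such regroupings, and each is followed by a bounded number of unsettled steps. At least two clusters always remain, since a single cluster would have $\Sigma=O(\delta)$ at its tail. Finally, we renumber all rounds so that they begin at a gap that survives every regrouping. This shifts the index of each cluster by a bounded amount, and the first complete round is still at negative times. Property 2 is proved.

We turn to Property 3. For a solution that is not captured, let $R_0$ be the set of all oscillators, and let $R_{n+1}$ consist of those with $y^+<h$ in step $n$. A regrouping can only increase the lead of an oscillator over its tail. Hence (ii) gives $R_{n+1}\subseteq R_n$. The members of $R_{n+1}$ are not triggered in step $n$, and they include all tails of $\mathcal P_n$. So at most $N-2$ oscillators ever leave these sets. Whenever $i\in R_n\setminus R_{n+1}$, record its lead $x_\ell^n-x_i^n$. Together with $x_1^0$, and padded with zeros, the recorded numbers form a vector $\Psi\in\mathbb R^{N-1}$.

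Call step $n\geq1$ {\it regular} if it is settled, $R_{n+1}=R_n$ and $\mathcal P_n=\mathcal P_{n-1}$. At most $C$ steps are not regular. The {\it type} of the solution consists of the integers $x_i^0+\phi_i(0)$, the ordered partitions with their tails, the sets $R_n$, and the set of steps that are not regular. For each of these steps it also specifies which spikes each oscillator receives and which of them, if any, trigger it. A type is described by finitely many integers, so there are countably many types.

Let $x$ and $x'$ be two solutions of the same type. Put $v_i^n=x_i'^{\,n}-x_i^n$ and $\Gamma=\|\Psi'-\Psi\|_\infty$. Let $I_n$ be the smallest interval containing $v_r^n$ for all $r\in R_n$, and let $\Omega_n$ be its length. We claim that
\begin{equation}
\delta\,\Omega_0\leq\Gamma.\label{claim}
\end{equation}
Since $|v_1^0|\leq\Gamma$, the claim gives $|\phi_i'(0)-\phi_i(0)|\leq(1+1/\delta)\Gamma$. Within a type the initial phases are then a Lipschitz function of $\Psi$. This function extends to $\mathbb R^{N-1}$, and Property 3 follows.

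Suppose that $\Gamma<\delta\Omega_0$. We shall show that $\Omega_n\to\infty$. This is a contradiction, because a round lasts at most $1$ and so $\Omega_n\leq2$.

For $S\in\mathcal P_n$, let $I_n(S)$ be the smallest interval containing $v_r^n$ for all $r\in R_n\cap S$. Define
\[
e_n=\Omega_n^{-1}\max_{S\in\mathcal P_n}\ \max_{i\in S}\ \mathrm{dist}\big(v_i^n,I_n(S)\big),
\]
so that $e_0=0$. For a small constant $\eta\in(0,1)$, we prove by induction that
\begin{equation}
\Omega_n\geq\Omega_0/2,\qquad \mathrm{dist}(v_j^m,I_n)\leq\eta\,\Omega_n\quad\text{for all }j\text{ and all }m\in\{n-1,n\},\ m\geq0.\label{ind}
\end{equation}
This is true for $n=0$. Assume it up to $n$. The constants below do not depend on $\eta$.

When $D_i$ and $D_i'$ are computed from corresponding spikes, (\ref{diff}) and (\ref{ind}) give
\begin{equation}
\tilde v_i:=D_i'-D_i=v_i^n+\sum_jw_{ij}\,(v_i^n-v_j^*)=v_i^n+O(\delta\Omega_n).\label{lin}
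\end{equation}
The sum runs over the spikes, and $v_j^*$ is $v_j^n$ or $v_j^{n-1}$ according to the round of the spike. For $r\in R_{n+1}$ we have $v_r^{n+1}=\tilde v_r$. For $i\in R_n\setminus R_{n+1}$ we have $|v_i^n-v_\ell^n|\leq\Gamma\leq2\delta\Omega_n$, where the tail $\ell$ belongs to $R_{n+1}$. So in step $n$ the endpoints of $I_n$ move by $O(\delta\Omega_n)$. The same holds for each $I_n(S)$, apart from a possible enlargement when clusters merge. We again distinguish two cases.

\noindent{\bf Case 1}: Step $n$ is not regular.

By the definition of the type and by (i), $v_i^{n+1}$ equals either $\tilde v_i$ or $v_j^n$ for some $j$ in the cluster of $i$. Therefore
\begin{equation}
\Omega_{n+1}\geq(1-C\delta)\Omega_n,\qquad e_{n+1}\leq2e_n+C\delta.\label{irr}
\end{equation}

\noindent{\bf Case 2}: Step $n$ is regular.

Apply (\ref{lin}) to a member of $R_n$ at the right endpoint of $I_n$. By (\ref{w}) and (\ref{ind}), each term of the sum is at least $-C\delta\eta\,\Omega_n$. A member $j$ of $R_n$ at the left endpoint has $v_j^*=v_j^n+O(\delta\Omega_n)$, so its term is at least $c\delta\Omega_n$. If $\eta$ is small enough, the right endpoint therefore moves to the right by at least a constant times $\delta\Omega_n$. Likewise the left endpoint moves to the left. Thus
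\begin{equation}
\Omega_{n+1}\geq(1+c\delta)\Omega_n.\label{grow}
\end{equation}

Now let $i\in S\setminus R_n$, and let $r\in R_n\cap S$ be at the right endpoint of $I_n(S)$. Put $E_i^n=\max\{v_i^n-v_r^n,0\}/\Omega_n$. In both solutions $i$ and $r$ fire within $O(\delta)$ of each other. Since $Z'$ is uniformly continuous, (\ref{w}) gives $w_{ij}-w_{rj}=o(\delta)$ for $j\neq i,r$. The two remaining terms in (\ref{lin}) for $i$ and $r$ are multiples of $v_i^n-v_r^n$. Hence
\[
\tilde v_i-v_r^{n+1}=\big(1+O(\delta)\big)(v_i^n-v_r^n)+o(\delta)\,\Omega_n .
\]
By (\ref{max}) we have $v_i^{n+1}\leq\max\{\tilde v_i,v_\ell^n\}$, and by (\ref{lin}) we have $v_\ell^n\leq v_\ell^{n+1}+C\delta\Omega_n$. It follows that
\begin{equation}
E_i^{n+1}\leq\max\big\{(1+C\delta)E_i^n+o(\delta),\ C\delta\big\}.\label{err}
\end{equation}

If $x_i'^{\,n+1}=x_\ell'^{\,n}$, then (\ref{max}) gives the stronger bound $v_i^{n+1}\leq v_\ell^n$, and so $E_i^{n+1}\leq C\delta$. This happens at least once in any $C/\delta$ consecutive regular steps. Indeed, the lead of $i$ in the solution $x'$ stays between $h$ and $C\delta$, and by (iii) it grows by a factor $1+c\delta$ whenever this does not happen. So (\ref{err}) never has to be iterated more than $C/\delta$ times. Exchanging $x$ and $x'$ gives the same bounds at the left endpoint of $I_n(S)$. If the current run of regular steps began with step $m$, we conclude that
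\begin{equation}
e_{n+1}\leq Ce_m+o(1),\label{run}
\end{equation}
however long the run is.

The number of runs and the number of other steps are both bounded. Hence (\ref{irr}), (\ref{grow}) and (\ref{run}) give $e_n=o(1)$, $e_{n+1}=o(1)$ and $\Omega_{n+1}\geq(1-C\delta)\Omega_0$, uniformly in $n$. Since the endpoints of $I_n$ move by $O(\delta\Omega_n)$, this proves (\ref{ind}) for $n+1$ when $\delta$ is small. So (\ref{grow}) holds in all but finitely many steps, and $\Omega_n\to\infty$. This establishes (\ref{claim}) and completes the proof of Theorem 1.

We now examine how far the hypotheses of Theorem 1 can be relaxed.

{\it Theorem 2:} In each of the following situations a nonempty open set of initial phases never synchronizes completely, so that $P_N(\tau,\varepsilon)<1$.

(a) $N\geq4$, $s>2\zeta(1)$,
\begin{equation}
f^{-1}(\varepsilon)+\tau+2\delta/f'(1)<1,\label{lens}
\end{equation}
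and either $s\geq2$ or $\varepsilon$ is small enough in terms of $f$ and $N$.

(b) $N\geq2$, $s\geq0$ and $f(\tau)+\varepsilon/2<f(1-\tau)$.

(c) $N=2$ and $s>0$.

For (a), split the network into a group $A$ of $N-2$ oscillators and a pair $B$. We arrange that each group triggers itself. We keep the notation $H$ and $a$, and recall that $H'>1$ whether or not $\delta$ is small. Put $\beta=f'(1)/f'(0)=1-\zeta(1)$ and
\[
g=\max\{0,1-H^{N-3}(\tau)\}\leq\max\{0,2-s\}\,a<2\delta/f'(0).
\]
For $0\leq z\leq\tau$ and $k=0,1$, let
\[
G_k(z)=H^{N-2}\big(H^k(0)+\tau-z\big)+z .
\]
This is the phase, a time $\tau$ after its reset, of an oscillator that receives $k$ spikes right after the reset and $N-2$ spikes a time $\tau-z$ later. Since $H'>1$, both functions are decreasing and $G_0<G_1<H\circ G_0$.

We have $G_1(0)>1$, because $f(\tau+H(0))+(N-2)\delta\geq1+(s-1+\beta)\delta>1$. If $z\geq\tau-g$, then $f(H(0)+\tau-z)<3\delta$, and (\ref{lens}) gives $G_1(z)\leq f^{-1}(\varepsilon+2\delta)+\tau<1$. So $G_1=1$ at some point of $(0,\tau-g)$. Slightly to the right of this point we can fix $z<\tau-g$ with
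\begin{equation}
G_1(z)<1<H(G_0(z)).\label{pair}
\end{equation}
Moreover $z>g$. This is clear for $s\geq2$, where $g=0$. For $s<2$ and small $\varepsilon$, it follows from $G_1(0)\geq1+c\delta$ and $G_1'=O(\delta)$, which give $z\geq c$. By the intermediate value theorem there is a $z'\in[z,z+g]$ with
\[
z'+\max\{0,1-H(G_0(z'))\}=z+g .
\]

Let the members of $A$ first fire shortly after time $0$, and those of $B$ near time $z'$. Their second firings are then near $\tau+g$ and $\tau+g+z$. Given a small $\xi>0$, we thus have an open set of initial phases for which they lie in $J_1$ and $J_1+z$ respectively, where $J_n=n\tau+g+[-\xi,\xi]$.

Suppose that $A$ has fired in $J_n$ and $B$ in $J_n+z$. A member of $A$ receives at most $N-3$ spikes right after its reset, and later two spikes from $B$. Before $J_{n+1}$ its phase is therefore at most $f^{-1}(\varepsilon)+\tau+2a+O(\xi)<1$. The two spikes advance it by at least $2\delta/f'(0)$, and $N-3$ more arrive during $J_{n+1}$. As
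\[
f(\tau)+2\beta\delta+(N-3)\delta=1+[s-2\zeta(1)]\delta>1,
\]
it fires in $J_{n+1}$ if $\xi$ is small. A member of $B$ receives at most one spike right after its reset, $N-2$ spikes in $J_{n+1}$, and one spike in $J_{n+1}+z$. By (\ref{pair}) it fires in $J_{n+1}+z$. So the two groups fire in disjoint windows forever, which proves (a).

For (b), take groups $A$ and $B$ of sizes $m=\lceil N/2\rceil$ and $N-m$. Since $(m-1)\delta\leq\varepsilon/2$, the hypothesis gives $H^{m-1}(\tau)<1-\tau$. Give the members of $B$ initial phases near a value $\phi>0$ with $1-m\delta<f(\phi+\tau)<1-(m-1)\delta$. Let the members of $A$ first fire in a sufficiently short interval after time $0$. Then all of $B$ is triggered by the last spike of $A$, at a time $T$ near $\tau$.

At that time the phases in $A$ are near $H^{m-1}(\tau)$, so $A$ does not fire before $T+\tau$. The spikes of $B$ arrive then and trigger all of $A$, because $f(H^{m-1}(\tau)+\tau)+(N-m)\delta>f(\tau)+\varepsilon\geq1$. The same argument now applies with the groups exchanged, and they alternate forever.

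For (c), let the two oscillators first fire shortly after time $0$, a time $y>0$ apart, where $y<1-\tau$ and $f(\tau-y)+\varepsilon>1$. Each is triggered by the spike of the other. They exchange their order in every round and stay a time $y$ apart. This completes the proof of Theorem 2.

For fixed $s$ and small $\varepsilon$, the left side of (\ref{lens}) equals $1+[s+2-(N-1)\zeta(1)]a+O(\delta^2)$. So when $N>3+2/\zeta(1)$, the constant $\zeta(1/2)$ in Theorem 1 cannot be replaced by any number above $2\zeta(1)$. For the leaky integrate-and-fire function $f(\phi)=I(1-e^{-\gamma\phi})$, with $\gamma=\ln[I/(I-1)]$, we have $\zeta(u)=1-e^{-\gamma u}$. The two constants then differ by the factor $2(1+e^{-\gamma/2})<4$.

For example, take the value $I=1.05$ simulated in \cite{WC08}. At sufficiently weak coupling, $P_N=1$ for $N\geq3$ and $0<s\leq0.78$, whereas $P_N<1$ for $N\geq6$ and $s=1.91$. Part (b) shows that $P_N<1$ on and just above the curve when $\tau\leq0.4$. For every $f$ it applies near the end of the curve where $\tau\to0$, so some bound on $\varepsilon$ is necessary in Theorem 1.

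To summarize, at weak coupling the condition $f(\tau)+\varepsilon<1$ for the impossibility of synchronization cannot be improved at all: just beyond it, three or more oscillators synchronize from almost all initial phases. For large $N$, the strip in which this happens has width of exact order $\varepsilon/N$. We have not determined the best constant between $\zeta(1/2)$ and $2\zeta(1)$. Our threshold $\varepsilon_0$ depends on $N$, so the limit of $P_N$ as $N\to\infty$ at fixed parameters, observed numerically in \cite{WC08}, also remains to be established.

\end{document}
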